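# A sharp computational threshold for the reconstruction of bounded-degree dynamical polytrees with unobserved nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how long a polytree of linear systems with hidden nodes must be observed before its links can be found efficiently. The answer is governed by the least $D$ such that the pairs of observed nodes at log-coherence distance at most $D$ form a connected graph. We consider minimal Gaussian polytrees with a noise floor and exponentially decaying covariances, and we ignore factors polynomial in the parameters other than $D$. Suppose that the observed spectrum is separated from that of every polytree lacking a true link. Then exhaustive search needs a record length that does not depend on $D$. For bounded degree, a polynomial-time algorithm succeeds with $e^{2D}$ samples. Unless NP = RP, none succeeds with $e^{(2-\varepsilon)D}$ samples, even on binary rooted trees with causal links. Without the separation and degree assumptions, $e^{3D}$ samples suffice in polynomial time, and no method achieves a smaller exponent.

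## I. INTRODUCTION

The links of a network often have to be inferred from passive measurements of some of its nodes. Trees are attractive models for this task because they admit fast algorithms with guarantees. Fully observed rooted trees of linear systems are recovered by a spanning tree computation [2], and latent trees of random variables by recursive grouping [3].

Materassi and Salapaka [1] combined these two results. They introduced the log-coherence distance, which is additive along paths, and used it to reconstruct minimal polytrees of linear systems with hidden nodes. Their input is the exact spectrum. In practice one has a finite record, and it is natural to ask whether the problem remains tractable.

Later work refined the degree conditions [4], [5] and treated other classes of networks [6], [7], with guarantees based on exact statistics. A sample bound for a method that exploits link delays is given in [8]. For static latent trees, sample bounds exponential in an information distance are well known [3], [9], [10], and latent Ising trees can be learned in total variation in polynomial time without conditions on their parameters [11]. The closest hardness result is that of Mossel and Roch [12], who encode noisy parity in finite-state trees with singular transition matrices. We know of no earlier matching bounds for latent trees of linear systems.

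We consider minimal Gaussian polytrees with a noise floor and decaying covariances. Let $D$ be the longest edge of a minimum spanning tree of the observed nodes under the log-coherence distance. The record length depends on $D$ as follows, up to polynomial factors in the other parameters.

| Class | Unlimited computation | Polynomial time |
|---|---|---|
| Bounded degree, separated spectrum | independent of $D$ | $e^{2D}$, optimal unless NP = RP |
| No further assumption | $e^{3D}$, optimal | $e^{3D}$ |

The first row is the main result (Theorem 16). A short record may determine the tree while no efficient algorithm can find it, and the distance of [1] measures the additional data that efficiency costs.

The reason is that each frequency may show only a fragment of the tree. Assembling fragments is the quartet compatibility problem, which is NP-complete [13] and remains hard in its uniqueness version [14]. With $e^{2D}$ samples the fragments can still be incomplete. We show, however, that every bipartition consistent with them is then a near-minimum cut of an auxiliary graph. The cut-counting theorem of Karger and Stein [15] leaves polynomially many candidates, and dynamic programming over a list of splits, as in [16], completes the reconstruction.

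Section II contains the definitions and Section III states the problem. Section IV develops the tests, and Section V gives the algorithm and the theorems. The examples in Section VI prove the lower bounds.

## NOTATION

- $\int f$: the average of $f(\omega)$ over $[-\pi,\pi]$; measures and $\|\cdot\|_2$ are normalized in the same way
- $\Phi_{ij}(\omega)=\sum_t E[x_i(t)x_j(0)]e^{-\mathrm i\omega t}$ and $\Phi_i=\Phi_{ii}$
- $C_{ij}=\Phi_{ij}/\sqrt{\Phi_i\Phi_j}$: the coherency, also written $C_f$ for a pair $f=(i,j)$
- $\tilde O(X)$: at most $X$ times a fixed polynomial in $\log(nX)$

## II. PRELIMINARY DEFINITIONS AND NOTIONS

**Definition 1 (Latent polytree, after [1]):** A Linear Dynamic Polytree (LDP) is a family of scalar processes
$$x_v=e_v+\sum_{u\to v}H_{vu}(z)x_u$$
whose links $u\to v$ form a tree when orientations are ignored. Each $H_{vu}$ is a nonzero real-rational function with no pole on the unit circle. The $e_v$ are independent, zero-mean, stationary Gaussian processes with positive rational spectra. In a *latent* LDP only the nodes in a set $O$ are observed. It is *minimal* if every hidden node has degree at least three and outdegree at least two.

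As in [1], causality is not required. Gaussianity is added here.

A *collider* is a node with at least two parents, and a *terminal* node has degree one. A path is *blocked* if two consecutive links point to the same node, and *open* otherwise. The ends of an open path are called *dependent*. The *branches* at a vertex are the components left when it is deleted. We identify a branch with its set of observed nodes.

**Definition 2 (Splits):** A *coloring* of $S\subseteq O$ makes each node of $S$ red or blue. A *split* is a bipartition of $O$ into nonempty parts, also viewed as a coloring. An edge of a tree induces the split formed by its two sides. A coloring *crosses* an edge if both sides contain both colors.

A tree is *binary* if all its inner vertices have degree three. We use the following standard facts [17].

- **(S1)** The links of a minimal latent LDP induce distinct splits. Its undirected tree can be computed from these splits in polynomial time.
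- **(S2)** Pairwise noncrossing splits belong to a common binary tree. A split that crosses no edge of a binary tree is a split of that tree.
- **(S3)** If a coloring of leaves crosses no edge, it is constant on each branch at some inner vertex.

For (S3), direct each pendant edge inward and each other edge away from a side that lacks a color, and take a sink.

**Definition 3 (Expanded tree):** The expanded tree $\mathcal E$ of a minimal latent LDP is obtained by two operations.

1. For each collider $v$, insert a *sum vertex* that receives the links into $v$ and sends a *sum edge* to $v$.
2. Give each observed node a new child, which is a leaf and takes over its label.

Edges incident to a sum vertex are *collider edges*. Links that are not collider edges are *plain*.

The leaf set of $\mathcal E$ is $O$, and only sum vertices have more than one incoming edge.

**Definition 4 (Bottleneck):** The log-coherence distance [1] is $I(i,j)=-\int\log|C_{ij}|^2$. The *bottleneck* is the least $D$ such that the observed pairs with $I(i,j)\le D$ connect $O$.

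**Definition 5 (Margin):** The distance between latent LDPs $G$ and $G'$ with the same observed set is $\max_{i,j\in O}\|C_{ij}-C'_{ij}\|_2$. The *margin* of $G$ is the infimum of its distance to the latent LDPs $G'$, minimal or not, that lack one of its link splits.

## III. PROBLEM FORMULATION

Let $n\ge4$, $0<\eta<1$ and $\tau\ge1$. The class $\mathcal C(n,\eta,\tau,D)$ consists of the minimal latent LDPs with $n$ observed nodes that satisfy the following conditions.

- **(A1)** $|C_{uv}(\omega)|^2\le1-\eta$ for every link and every $\omega$.
- **(A2)** $|E[x_i(t)x_j(0)]|\le e^{1-|t|/\tau}$ and $\Phi_i\ge1/\tau$ for $i,j\in O$.
- **(A3)** The bottleneck is at most $D$.

For $0<\sigma\le1$, the subclass $\mathcal C(n,\eta,\tau,D;\Delta,\sigma)$ also requires degrees at most $\Delta$ and margin at least $\sigma$.

A procedure receives the class parameters and $T$ consecutive samples of the observed nodes. It *reconstructs* the class if, for every member, it returns the undirected tree, hidden nodes included, with probability at least $2/3$. Polynomial time means polynomial in $n$ and $T$. Numbers are handled to polynomially many bits, and rounding errors are absorbed in the constants.

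## IV. PRELIMINARY RESULTS

The *gain* of a link $u\to v$ is $C_{vu}$. For a path $i=v_0,\dots,v_k=j$, put $K_{ij}=\prod_l C_{v_{l-1}v_l}$. The additional edges of $\mathcal E$ have gain one. The next statement is the pointwise form of the additivity used in [1].

**Proposition 6:** In any LDP, $C_{ij}=K_{ij}$ if the path from $i$ to $j$ is open, and $C_{ij}=0$ otherwise.

*Proof:* For a link $u\to v$, the process $x_v-H_{vu}x_u$ is independent of every node $i$ on the side of $u$. Hence $C_{vi}=C_{vu}C_{ui}$. An open path has an end link that points outward, so induction applies. The ends of a blocked path have no common ancestor. ■

For the rest of this section, fix $G\in\mathcal C(n,\eta,\tau,D)$. Let $s(ab;cd)$ be the smaller singular value of
$$X=\begin{pmatrix}C_{ac}&C_{ad}\\ C_{bc}&C_{bd}\end{pmatrix}.$$
The following lemma quantifies the classical tetrad constraints.

**Lemma 7:**

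1. Either $\det X\equiv0$, or $s(ab;cd)\ge\frac\eta2|C_{ac}C_{bd}|$ at every frequency.
2. Suppose that the paths $a$–$c$ and $b$–$d$ are open and lie on opposite sides of a link. Let $p$ and $q$ be their vertices nearest to that link. Then
$$s(ab;cd)\ge\tfrac\eta2\min(|K_{ap}|,|K_{bq}|)\,\min(|K_{pc}|,|K_{qd}|).$$
3. If a split crosses no edge of $\mathcal E$, then $s(ab;cd)\equiv0$ for all red $a,b$ and blue $c,d$.

*Proof:* 1) Either $K_{ac}K_{bd}$ and $K_{ad}K_{bc}$ are identical, or one is the other multiplied by the squared moduli of the gains of a nonempty set of links. Each term of $\det X$ is the corresponding product or vanishes identically. By (A1), either $\det X\equiv0$ or $|\det X|\ge\eta|C_{ac}C_{bd}|$. The larger singular value is at most $2$.

2) We have
$$X=\operatorname{diag}(K_{ap},K_{bq})\,(\mathrm{Id}+Y)\operatorname{diag}(K_{pc},K_{qd}),$$
where $Y$ is antidiagonal with entries in $\{0,K_{pq},K_{qp}\}$. Thus $\|Y\|\le\sqrt{1-\eta}\le1-\eta/2$.

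3) Take the vertex $w$ given by (S3). If it is a sum vertex, we may assume that its outgoing branch is blue. For red $i$ and blue $j$ we then have $C_{ij}=y_iy'_j$. Here $y_i=K_{iw}$ and $y'_j=K_{wj}$, except that a factor is zero if its path to $w$ is blocked, and $y'_j=0$ if $w$ is a sum vertex and $j$ lies in an incoming branch. ■

**Lemma 8 (Estimation):** Let $0<\xi<1$. From $T=\tilde O(\tau^6\xi^{-2})$ samples one can compute, in polynomial time, step functions $\hat C_{ij}$ on a common grid of $O(\tau^3/\xi)$ intervals such that, with probability at least $1-1/n$,
$$|\hat C_{ij}(\omega)-C_{ij}(\omega)|\le\xi\qquad\text{for all } i,j\in O\text{ and all }\omega. \tag{1}$$

*Proof:* See the Appendix. ■

From now on we assume (1) with
$$\xi\le\eta e^{-D}/80. \tag{2}$$
The singular values $\hat s$ computed from $\hat C$ satisfy $|\hat s-s|\le2\xi$.

Such an estimate need not approximate $I(i,j)$, since a coherency may be far below $\xi$ on a whole band. We therefore truncate. Put $g_{ij}=\min(1,|\hat C_{ij}|+\xi)$, and let $M$ be a minimum spanning tree of $O$ for the weights $-\int\log g_{ij}^2$.

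**Lemma 9:**

1. For any edges $f_1,\dots,f_k$ of $M$, repetitions allowed, there is a frequency at which $\prod_l|C_{f_l}|\ge e^{-kD/2}-2k\xi$.
2. For $\ell>0$, each edge $f$ of $M$ satisfies $|C_f|\ge e^{-(D+\ell)/2}-2\xi$ on a set of measure at least $\ell/(D+\ell)$.

*Proof:* We have $|C_{ij}|\le g_{ij}\le|C_{ij}|+2\xi$, so each weight is at most $I(i,j)$. A minimum spanning tree minimizes the largest weight. Hence $-\int\log g_f^2\le D$ for $f\in M$. Summing these inequalities gives the first claim, and Markov's inequality gives the second. ■

In particular, the edges of $M$ are dependent pairs.

**Lemma 10 (Collider test):** Under (1) and (2), one can compute in polynomial time the splits of all links into colliders, the splits of all sum edges, and the terminal nodes.

*Proof:* See the Appendix. ■

**Definition 11 (Split test):** A coloring of $S\subseteq O$ *survives* if it crosses no collider edge and $\hat s(ab;cd)\le2\xi$ for all red $a,b$, all blue $c,d$ and all frequencies.

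Survival can be checked in polynomial time and is inherited by restrictions. A surviving coloring satisfies $s(ab;cd)\le4\xi$. By Lemma 7(3), every split that crosses no edge of $\mathcal E$ survives. The next lemmas control the other survivors.

**Lemma 12:** Let $\Gamma$ be a connected graph on $Z\subseteq O$ whose edges are dependent pairs. Suppose that a coloring of $Z$ crosses an edge of $\mathcal E$ but no collider edge. Then there are red $a,b$, blue $c,d$ and edges $f_1,f_2,f_3$ of $\Gamma$, possibly repeated, such that at every frequency
$$s(ab;cd)\ge\tfrac\eta2\max\Big\{\min_l|C_{f_l}|^2,\ |C_{f_1}C_{f_2}C_{f_3}|\Big\}.$$

*Proof:* The crossed edge $e$ is a plain link. On each side of $e$ we choose a red node and a blue node joined by an open path.

If the side contains a bichromatic edge of $\Gamma$, take its ends. Otherwise, by connectivity, each of the two color classes on that side is left by an edge of $\Gamma$ whose path passes through $e$. Take the near ends of two such edges. Their paths to $e$ are open, so the path between them can be blocked only where these two paths meet. That vertex would be a sum vertex, and its edge toward $e$ would be a crossed collider edge. Hence the path is open.

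Lemma 7(2) now applies. Each of the four legs $a$–$p$, $p$–$c$, $b$–$q$, $q$–$d$ is part of the path of a chosen edge.

If some side contains a bichromatic edge, at most three edges were chosen. If neither does, a bichromatic edge of $\Gamma$ passes through $e$. We use it for both of its ends, and again three edges suffice. Legs assigned to the same edge do not overlap. Thus each leg has modulus at least $\min_l|C_{f_l}|$, and the product of the four has modulus at least $|C_{f_1}C_{f_2}C_{f_3}|$. ■

For the next three lemmas, fix $\ell>0$ and suppose that
$$0<\lambda\le\tfrac12e^{-(D+\ell)/2},\qquad \xi=\eta\lambda^2/20. \tag{3}$$
This implies (2). Let $\Gamma_\omega$ be the graph of observed pairs with $|C_{ij}(\omega)|\ge\lambda$. It is used only in the analysis.

**Lemma 13:** Consider a surviving coloring of $S$ and any frequency $\omega$. At most one component of $\Gamma_\omega[S]$ contains both colors, and the coloring of that component crosses no edge of $\mathcal E$.

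*Proof:* Note that $\eta\lambda^2/2>4\xi$. Let $(a,c)$ and $(b,d)$ be bichromatic edges with $a,b$ red. Lemma 7(1) forces $\det X=0$, so $|C_{ad}C_{bc}|\ge\lambda^2$. One of $(a,d)$ and $(b,c)$ is therefore an edge, and the two given edges lie in the same component. The second claim follows from Lemma 12. ■

**Lemma 14 (Few survivors):** Suppose that $G$ has degrees at most $\Delta$ and that $S$ is connected in $M$. Then at most $2n^{2\alpha}+2$ colorings of $S$ survive, where $\alpha=\lceil(\Delta+1)(1+D/\ell)\rceil$.

*Proof:* Draw $\mathcal E$ in the plane and number its leaves in circular order. Within each component of $\Gamma_\omega[S]$, join the nodes that are consecutive in this numbering. Call the resulting union of paths $F_\omega$. Define a weighted graph $W$ on $S$ by giving each pair the measure of the set of frequencies at which it belongs to $F_\omega$.

Every cut of $S$ separates the ends of an edge of $M$. By Lemma 9(2), this edge belongs to $\Gamma_\omega$ on a set of measure at least $\ell/(D+\ell)$. At those frequencies the cut contains an edge of $F_\omega$. So the minimum cut of $W$ has weight at least $\ell/(D+\ell)$.

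Now take a surviving coloring. By Lemma 13 and (S3), it cuts at most one path of $F_\omega$, and on that path it is constant on the branches at a vertex of $\mathcal E$. There are at most $\Delta+1$ branches, each an arc of the circular order. The coloring therefore cuts at most $\Delta+1$ edges of $F_\omega$, and its weight in $W$ is at most $\Delta+1$.

For an integer $\alpha\ge1$, a connected graph with nonnegative weights on $m$ vertices has at most $m^{2\alpha}$ cuts of weight at most $\alpha$ times the minimum [15]. The claim follows. ■

An individual survivor may be false. The next lemma shows that a complete tree of survivors contains the true tree.

**Lemma 15 (Trees of survivors):** Suppose that the margin of $G$ exceeds $\lambda$. Let $B$ be a binary tree with leaf set $O$, all of whose splits survive. Then every split of $\mathcal E$ is a split of $B$.

*Proof:* We construct an LDP close to $G$ that uses only splits of $B$.

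*The graph.* Let $\mathcal E^\circ$ be $\mathcal E$ with its plain links contracted. By (S2), its splits belong to $B$. Resolve each non-sum vertex of degree above three into a binary subtree, as prescribed by $B$, and call the result $\mathcal E'$. All splits of $\mathcal E'$ belong to $B$. Every other split of $B$ is a union of branches at a sum vertex.

A non-sum vertex of $\mathcal E^\circ$ has at most one incoming edge, because it comes from a subtree whose vertices have indegree at most one. Orient the new edges away from this incoming edge, or away from any vertex if there is none. A path between leaves is then blocked in $\mathcal E'$ exactly when it is blocked in $\mathcal E$.

*The components.* Fix $\omega$. An edge of $\mathcal E'$ *serves* a component $Z$ of $\Gamma_\omega$ if it has nodes of $Z$ on both sides. By Lemma 13, each edge serves at most one component.

Adjacent edges cannot serve different components. Otherwise their common vertex would have two branches for each component, and so would be a sum vertex. The union of one branch of each kind would then be a surviving split that divides both components.

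Let $e$ be a plain link that divides $Z$. By Lemma 13 and (S2), some edge of $B$ divides $Z$ in the same way. So does some edge of $\mathcal E'$. To see this, suppose that the split of $B$ is a union of branches at a sum vertex. The far side of $e$ lies in one of these branches, and the nodes of $Z$ in that branch are exactly those beyond $e$. The edge leading into that branch is as required.

*The gains.* Give gain zero to the edges that serve no component. Give each remaining edge its old gain if it belongs to $\mathcal E^\circ$, and gain one otherwise. Then, for each component $Z$ and each plain link $e$ dividing it, choose one edge of $\mathcal E'$ that divides $Z$ in the same way. Multiply its gain by that of $e$, conjugated if the two edges point in opposite directions.

Define $C'$ from these gains by the rule of Proposition 6. Within a component, $C'_{ij}=C_{ij}$. Between components the path contains an edge of gain zero, so $C'_{ij}=0$, while $|C_{ij}|<\lambda$. Hence $|C'_{ij}-C_{ij}|<\lambda$ at every frequency.

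*The system.* At every vertex, the squared moduli of the incoming gains sum to at most one. At sum vertices this holds because the parents of a node of $G$ are independent and no modulus has increased.

Make all choices depend only on the partition into components. The gains are then measurable and conjugate symmetric in $\omega$. Their Fejér means converge to them in $L^2$ and satisfy the same convex constraints. After an arbitrarily small perturbation, these means are nonzero trigonometric polynomials $h$ with real coefficients, and $\sum|h|^2<1$ at each vertex.

Use them as transfer functions, with noise spectrum $1-\sum|h|^2$ at each vertex. All nodes then have unit spectrum. We obtain latent LDPs on $\mathcal E'$ whose coherencies converge to $C'$ in $L^2$, so one of them is closer to $G$ than the margin. Every link split of $G$ is therefore a split of $\mathcal E'$, and hence of $B$. The remaining splits of $\mathcal E$ belong to $\mathcal E^\circ$. ■

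## V. SPLIT ENUMERATION ALGORITHM FOR POLYTREES

### Algorithm

1. Compute $\hat C$ and the spanning tree $M$.
2. Run the collider test of Lemma 10.
3. Order $O$ so that every initial segment is connected in $M$. Add the nodes one at a time. Extend each stored coloring in both ways, and keep the extensions that survive.
4. Fix $z_0\in O$. Call a subset of $O\setminus\{z_0\}$ *feasible* if it is a singleton, or if its split is in the final list and it is a disjoint union of two feasible sets. Process the list by increasing size. A decomposition of $O\setminus\{z_0\}$ gives a binary tree $B$.
5. For each inner edge of $B$, let $X,X'$ be the two subtrees at one end and $Y,Y'$ those at the other. Keep its split if the split defined by $X\cup Y$ does not survive.
6. Remove the splits of sum edges, add the split of $\{z\}$ for each terminal node $z$, and return the corresponding tree.

**Theorem 16 (Computational threshold):** Consider the classes $\mathcal C(n,\eta,\tau,D;\Delta,\sigma)$.

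1. With unlimited computation, $T=\tilde O(\tau^6\sigma^{-2})$ samples suffice for reconstruction.
2. For every $\ell>0$, the algorithm reconstructs the class from
$$T=\tilde O\big(\tau^6\eta^{-2}(e^{2D+2\ell}+\sigma^{-4})\big)$$
samples, in time $\operatorname{poly}(n,T)\,n^{O(\Delta(1+D/\ell))}$. In particular, for fixed $\Delta$ it runs in polynomial time with
$$T=\tilde O\big(\tau^6\eta^{-2}(n^2e^{2D}+\sigma^{-4})\big).$$
3. Let $c>0$ and $0<\varepsilon\le2$. If a randomized polynomial-time algorithm reconstructs all the classes with $\Delta=3$ from
$$T=\big\lceil\big(n\tau/(\eta\sigma)\big)^c\,e^{(2-\varepsilon)D}\big\rceil$$
samples, then NP = RP. This holds even if it need only succeed on binary rooted trees with causal links of finite impulse response.

*Proof:* 1) Apply Lemma 8 with $\xi=\sigma/3$. Return the link splits common to all latent LDPs at distance less than $\sigma/2$ from $\hat C$. One of these LDPs is $G$. All of them are within $5\sigma/6$ of $G$, so all contain its link splits.

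2) Take $\lambda=\frac12\min(e^{-(D+\ell)/2},\sigma)$ and $\xi=\eta\lambda^2/20$. Lemma 8 gives the value of $T$.

Since survival is inherited by restrictions, Step 3 lists all surviving splits. Lemma 14 bounds every intermediate list, and hence the running time. The splits of any binary refinement of $\mathcal E$ survive, so Step 4 finds a tree $B$. By Lemma 15, it contains all splits of $\mathcal E$.

In Step 5, exchanging $X'$ and $Y$ gives a binary tree that differs from $B$ in one split. If the old split belongs to $\mathcal E$, Lemma 15 shows that the new one cannot survive. If it does not, the new tree still refines $\mathcal E$, so the new split survives. Step 5 therefore keeps exactly the splits of $\mathcal E$ with at least two nodes on each side.

The split of a sum edge is never a link split. Indeed, one side of any link lies within a single branch at the collider, whereas by minimality neither side of the sum edge does. A singleton $\{z\}$ defines a link split exactly when $z$ is terminal. By (S1), Step 6 returns the correct tree.

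Finally, for $\ell=\log n$ we have $n^{O(\Delta(1+D/\ell))}=(ne^D)^{O(\Delta)}$. This is polynomial in $n$ and $T$ for fixed $\Delta$.

3) See Section VI-C. ■

**Theorem 17 (No margin or degree bound):** The class $\mathcal C(n,\eta,\tau,D)$ can be reconstructed in polynomial time from $T=\tilde O(\tau^6\eta^{-2}e^{3D})$ samples. Conversely, there are constants $c,c'>0$ such that, for large $D$, no procedure reconstructs $\mathcal C(4,1/16,c'D^3,D)$ from $T\le c\,e^{3D}$ samples.

*Proof:* Take $\xi=\eta e^{-3D/2}/80$. Suppose that a surviving split crosses an edge of $\mathcal E$. Lemma 12 with $\Gamma=M$ and Lemma 9(1) give a frequency at which
$$s(ab;cd)\ge\tfrac\eta2\big(e^{-3D/2}-6\xi\big)>4\xi,$$
a contradiction. So a split survives exactly when it crosses no edge of $\mathcal E$.

Replace Steps 3 and 4 by greedy merging. Start with singleton clusters and, while more than three remain, merge two whose union survives. By (S2), the clusters formed so far belong to a binary refinement of $\mathcal E$. Two current clusters attach to the same vertex of that refinement, so a merge is always available.

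The result is a binary tree of survivors. By (S2), every such tree refines $\mathcal E$, so Steps 5 and 6 are correct as before. The converse is proved in Section VI-B. ■

Both algorithms also orient every link that enters a collider.

If every link has log-coherence distance at most $g$, the bottleneck is at most $g(2\log_2n+1)$, because each node is within $\log_2n$ links of an observed descendant or is itself observed. For fixed $g$, $\eta$ and $\tau$, Theorem 17 then needs only polynomially many samples, whatever the shape of the polytree.

## VI. EXAMPLES THAT ATTAIN THE BOUNDS

### A. Different fragments in different bands

Let $B$ be a binary tree with leaf set $O$. A tree *displays* the quartet $ab|cd$ if its paths $a$–$b$ and $c$–$d$ are disjoint. Let $0<\zeta\le c_0/n^2$, where $c_0$ is a small absolute constant. A *pattern* is a symmetric $n\times n$ matrix of one of three types, with all unlisted entries equal to zero.

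- A *triple* has entry $1/4$ on its three pairs.
- A *quartet* $ab|cd$ displayed by $B$ has entry $1/4$ on $ab$ and $cd$, and $1/8$ on its other four pairs.
- A *hub* $o$ has entry $\sqrt\zeta$ on every pair $(o,i)$ with $i\ne o$.

Let $J_\nu\subset[0,\pi]$ be intervals of length at least $3\delta$, at mutual distance at least $4\delta$. The *core* of $J_\nu$ is obtained by removing length $\delta$ from each end. Assign a pattern $\Sigma_\nu$ to each interval.

Let $\kappa$ be the multiple of $\cos^{2r}(\omega/2)$ with unit mass. For a suitable $r=O(\delta^{-2}\log(1/(\zeta\delta)))$, its mass outside $[-\delta,\delta]$ is at most $\zeta$. Define
$$\beta_\nu=\kappa*1_{\pm J_\nu},\qquad \Phi^0=\mathrm{Id}+\sum_\nu\beta_\nu^2\,\Sigma_\nu. \tag{4}$$
The matrix $\Phi^0$ can be computed from the intervals and patterns without knowing $B$.

**Lemma 18:** There is a minimal rooted LDP on $B$, with causal links of finite impulse response, that has the following properties.

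1. It satisfies (A1) and (A2) with $\eta=1/(4n)$ and $\tau=nr$.
2. At every frequency, $|C_{ij}-\Phi^0_{ij}|=O(n\zeta)$ and $C_{ij}\ge\zeta^2/4$.
3. On the core of $J_\nu$, $C_{ij}\ge\Sigma_\nu(i,j)/2$. If the pattern is a triple containing $i$, then also $C_{ij}\ge\zeta/16$ there for every $j$.
4. The law of $T$ observed samples is within total variation $O(n^2\zeta\sqrt T)$ of the Gaussian law with spectrum $\Phi^0$.

*Proof:* We first choose constant gains $w_\nu(e)$ for each pattern. Give every inner edge the gain $1-1/(4n)$, so that any product of inner gains is at least $3/4$. For a quartet, lower one gain on the middle path so that this path has product $1/2$.

For a triple or a quartet, choose the gains of its leaf edges so that each leg has product $1/2$. Give the other leaf edges gain $\zeta$. For a hub, give its leaf edge gain $1/2$, and choose the other leaf gains, all at most $3\sqrt\zeta$, so that each path from the hub has product $\sqrt\zeta$.

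In every case the leaf gains lie in $[\zeta,2/3]$, and the product of all inner gains is at least $1/4$. The path products equal the nonzero entries of $\Sigma_\nu$ and are at most $9\zeta$ on the other pairs.

Let $V_\nu$ be the part of $[0,\pi]$ nearest to $J_\nu$, and put $\gamma_\nu=\kappa*1_{\pm V_\nu}$. Then $\sum_\nu\gamma_\nu=1$. Define
$$A_e=\sum_\nu\gamma_\nu w_\nu(e)\quad\text{on inner edges},\qquad A_e=\zeta+\sum_\nu\beta_\nu\,(w_\nu(e)-\zeta)\quad\text{on leaf edges}.$$

Root $B$ at an inner vertex carrying unit white noise. Use the causal links $z^{-r}A_e$ and the noise spectra $1-A_e^2$. Delay the leaf links further so that all leaves have the same total delay. Every node then has unit spectrum, and $C_{ij}$ is the product of the $A_e$ along the path. This is a trigonometric polynomial of degree at most $nr$, bounded by one. Property 1 follows.

If $\omega$ is within $\delta$ of $J_\nu$, then $\gamma_\nu\ge1-\zeta$ and the other $\beta$'s sum to at most $\zeta$. If it is within $\delta$ of no interval, all the $\beta$'s sum to at most $\zeta$. This gives the approximation in property 2. The lower bound there follows from concavity of the logarithm, applied to the inner gains. On the core of $J_\nu$ we have $A_e\ge(1-\zeta)w_\nu(e)$ for every edge, which gives property 3.

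The leaf noises make the observed spectral matrix at least $\frac59\mathrm{Id}$, so $\Phi^0\succeq\frac12\mathrm{Id}$. The two $nT\times nT$ covariance matrices inherit these bounds. By Parseval's identity, their difference has Frobenius norm $O(n^2\zeta\sqrt T)$. The formula for the divergence between Gaussian laws and Pinsker's inequality give property 4. ■

### B. Four observed nodes

We prove the converse in Theorem 17. The example is a spectral version of the incomplete coverage patterns studied in phylogenetics [18].

Let $O=\{o,a,b,c\}$, $L=\log(1/\zeta)$ and $\delta=1/L$. Take three equal intervals that fill $[0,\pi]$ except for two gaps of length $4\delta$. Assign to them the three triples that contain $o$.

Fix $i\ne o$. By Lemma 18, $-\log C_{oi}^2$ is $O(1)$ on two cores and at most $2L+O(1)$ on the third. It is at most $4L+O(1)$ on the remaining set, which has measure $O(1/L)$. The bottleneck is therefore at most $\frac23L+c_1$ for an absolute constant $c_1$. Given a large $D$, choose $L=\frac32(D-c_1)$. Then $\eta=1/16$ and $\tau=O(D^3)$.

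All three binary trees on $O$ give the same $\Phi^0$. Their sample laws are thus within total variation $O(e^{-3D/2}\sqrt T)$ of one another. This is below $1/3$ when $T\le c\,e^{3D}$ with $c$ small. No procedure can then be correct with probability $2/3$ on two of these trees. ■

### C. A tree that encodes a circuit

We need a quartet encoding that preserves the number of solutions. Encodings of this kind go back to [13], [14]. We give a short one.

**Lemma 19:** From a Boolean circuit one can compute, in polynomial time, a set $O$ and a set $Q$ of $O(|O|)$ quartets with the following properties. The trees with leaf set $O$ and no vertex of degree two that display $Q$ are binary. They are in bijection with the satisfying inputs, and an input can be read from its tree in polynomial time.

*Proof:* We may assume that the circuit uses only constants and gates of the form "$w=y$ if $x=1$, and $w=y'$ otherwise". Introduce a low, a middle and a high Boolean variable for each wire. Number these variables $1,\dots,N$, with the low ones first and the high ones last.

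The leaves are $o,o'$, the markers $m_0,\dots,m_{2N+1}$, and two leaves $a_i,a_i'$ for each variable. Write $x\prec y$ for the quartet $ox|yo'$. It says that $x$ attaches to the path $o$–$o'$ strictly before $y$. Impose
$$m_0\prec\dots\prec m_{2N+1},\qquad m_{i-1}\prec a_i\prec a'_i\prec m_{N+1+i},\qquad a_ia'_i\,|\,m_im_{N+i}.$$

Then $a_i$ and $a_i'$ both attach between $m_{i-1}$ and $m_i$, or both attach between $m_{N+i}$ and $m_{N+1+i}$. Call these positions the values $0$ and $1$. All attachment points are distinct, so the tree is binary and is determined by the values. Every assignment of values occurs.

Further quartets have the following meanings.

- $a_i\prec m_N$ forces value $0$, and $m_{N+1}\prec a_i$ forces value $1$.
- $a_ia_j|m_Nm_{N+1}$ forces $i$ and $j$ to be equal.
- For $k<i,j$, the quartet $a_ia_j|a_ka_k'$ says that $i$ and $j$ are equal if $k$ has value $1$.
- For $k>i,j$, the same quartet says that $i$ and $j$ are equal if $k$ has value $0$.

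Make the three copies of each wire equal. Fix the constants and set the output to $1$. Encode each gate by the last two rules, using the middle copies of $w,y,y'$ and the low and high copies of $x$. ■

*Proof of Theorem 16(3):* By the theorem of Valiant and Vazirani [19], NP = RP if the satisfying input of a uniquely satisfiable circuit can be found in randomized polynomial time. Take such a circuit, and let $B$ be the unique tree given by Lemma 19. We may assume that $n=|O|$ is large.

Put $\zeta=n^{-A}$, where $A>2$ is a constant chosen below, and let $L=\log(1/\zeta)$. Take as patterns all triples and all quartets in $Q$. There are $k=O(n^3)$ of them. Give each an interval of length $3\delta$ followed by a gap of length $4\delta$, where $\delta=1/(7kL)$. Assign the rest of $[0,\pi]$ to the hub pattern at $o$. Let $G$ be the LDP of Lemma 18.

*Bottleneck.* On the core of the hub interval, $-\log C_{oi}^2\le L+O(1)$. Elsewhere it is at most $4L+O(1)$, on a set of measure $O(1/L)$. Hence (A3) holds with $D=L+c_1$ for an absolute constant $c_1$.

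*Margin.* Let $G'$ be a latent LDP at distance less than $c_2\sqrt\delta$ from $G$, with $c_2$ a small constant. The core of each triple or quartet contains a frequency at which all its three or six coherencies in $G'$ are within $1/100$ of the pattern. In particular, all observed pairs are dependent in $G'$.

The triples give $|K'_{ab}|>|K'_{ac}K'_{cb}|$, so no observed node lies on the path between two others. A quartet $ab|cd$ in $Q$ gives $|K'_{ab}K'_{cd}|>|K'_{ac}K'_{bd}|$, which is impossible if the paths $a$–$b$ and $c$–$d$ meet. The subtree of $G'$ spanned by $O$ therefore has leaf set $O$ and displays $Q$. After suppressing vertices of degree two, it equals $B$. So the margin of $G$ is at least $c_2\sqrt\delta$.

*Simulation.* For fixed $A$ and large $n$, the LDP $G$ belongs to the class with $\Delta=3$ and $\tau=1/\eta=1/\sigma=n^8$. The assumed algorithm then uses
$$T=O\big(n^{25c}\zeta^{-(2-\varepsilon)}\big)$$
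samples, which is polynomial in $n$.

Generate $T$ Gaussian samples with the spectrum $\Phi^0$ in (4). This takes polynomial time by a Cholesky factorization and does not require $B$. By Lemma 18(4), the generated record is within total variation
$$O\big(n^{2+13c}\zeta^{\varepsilon/2}\big)$$
of a record of $G$. This tends to zero when $A>(4+26c)/\varepsilon$.

The algorithm therefore returns $B$ with probability at least $2/3-o(1)$. We read the satisfying input from $B$ and verify it. ■

## VII. CONCLUSIONS

Under (A1)–(A3), the log-coherence bottleneck determines the worst-case exponent of the record length for minimal latent polytrees. For bounded degree and a given margin, that exponent is zero with unlimited computation and, unless NP = RP, exactly two in polynomial time. Without a margin it is exactly three in both cases.

We have not optimized the polynomial factors. We do not know whether the exponent two can be attained in polynomial time for unbounded degree.

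## REFERENCES

[1] D. Materassi and M. V. Salapaka, "Network reconstruction of dynamical polytrees with unobserved nodes," *Proc. IEEE Conf. Decision and Control*, 2012.

[2] D. Materassi and G. Innocenti, "Topological identification in networks of dynamical systems," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[3] M. Choi, V. Tan, A. Anandkumar, and A. Willsky, "Learning latent tree graphical models," *J. Machine Learning Research*, vol. 12, 2011.

[4] F. Sepehr and D. Materassi, "Blind learning of tree network topologies in the presence of hidden nodes," *IEEE Trans. Automatic Control*, vol. 65, 2020.

[5] F. Sepehr and D. Materassi, "An algorithm to learn polytree networks with hidden nodes," *NeurIPS*, 2019.

[6] S. Talukdar, D. Deka, M. Chertkov, and M. Salapaka, "Topology learning of radial dynamical systems with latent nodes," *Proc. American Control Conf.*, 2018.

[7] M. S. Veedu, H. Doddi, and M. V. Salapaka, "Topology learning of linear dynamical systems with latent nodes using matrix decomposition," arXiv:1912.07152.

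[8] J. Etesami, N. Kiyavash, and T. Coleman, "Learning minimal latent directed information polytrees," *Neural Computation*, vol. 28, 2016.

[9] P. L. Erdős, M. Steel, L. Székely, and T. Warnow, "A few logs suffice to build (almost) all trees (I)," *Random Structures & Algorithms*, vol. 14, 1999.

[10] F. Zhang and V. Tan, "Robustifying algorithms of learning latent trees with vector variables," arXiv:2106.00885.

[11] D. Choo, Y. Dagan, C. Daskalakis, and A.-V. Kandiros, "Learning and testing latent-tree Ising models efficiently," arXiv:2211.13291.

[12] E. Mossel and S. Roch, "Learning nonsingular phylogenies and hidden Markov models," *Ann. Applied Probability*, vol. 16, 2006.

[13] M. Steel, "The complexity of reconstructing trees from qualitative characters and subtrees," *J. Classification*, vol. 9, 1992.

[14] M. Habib and J. Stacho, "Unique perfect phylogeny is NP-hard," arXiv:1011.5737.

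[15] D. Karger and C. Stein, "A new approach to the minimum cut problem," *J. ACM*, vol. 43, 1996.

[16] D. Bryant and M. Steel, "Constructing optimal trees from quartets," *J. Algorithms*, vol. 38, 2001.

[17] C. Semple and M. Steel, *Phylogenetics*. Oxford University Press, 2003.

[18] M. Steel and M. Sanderson, "Characterizing phylogenetically decisive taxon coverage," arXiv:0906.4875.

[19] L. Valiant and V. Vazirani, "NP is as easy as detecting unique solutions," *Theoretical Computer Science*, vol. 47, 1986.

[20] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, vol. 18, 2013.

## APPENDIX

*Proof of Lemma 8:* Estimate the covariances at lags $|t|\le L$ by sample averages, where $L$ is a sufficiently large multiple of $\tau\log(2\tau/\xi)$. By (A2), the samples of any two observed nodes have a covariance matrix of norm $O(\tau)$. The Hanson–Wright inequality [20] and a union bound show that, with probability at least $1-1/n$, every estimate has error $O(\tau\sqrt{\log(nL)/T})$.

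The truncated Fourier series then estimates each $\Phi_{ij}$ uniformly, with error
$$O\Big(L\tau\sqrt{\log(nL)/T}+\tau e^{-L/\tau}\Big).$$
Also, $|\Phi_{ij}'|=O(\tau^2)$. With the stated record length and grid, the step function estimate of $\Phi_{ij}$ therefore has error at most $\xi/(10\tau)$. Since $\Phi_i\ge1/\tau$, normalization gives (1). ■

*Proof of Lemma 10:* All paths in this proof are taken in $G$. Put $\mu=e^{-D}/2$, so that $\xi\le\eta\mu/40$. By Lemma 9, any two edges $f,h$ of $M$ satisfy $|C_fC_h|\ge\mu$ at some frequency.

Call a pair *detected* if $\max_\omega|\hat C_{ij}|>\xi$. Detected pairs are dependent. The following partial converse holds.

> **(∗)** If the paths of two edges of $M$ share a node, every dependent pair among their ends has coherency of modulus at least $\mu$ at some frequency, and is therefore detected.

Indeed, the path of such a pair lies in the union of the two paths.

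*Step 1: edges that meet at a collider.* Let $h=(a,c)$ and $f=(b,d)$ be oriented edges of $M$. Say that $h$ *joins* $f$ if $\hat s(ab;cd)\le2\xi$ at all frequencies and the pair $(a,b)$ is not detected. By Lemma 7(1), the first condition is equivalent to $\det X\equiv0$. We claim that $h$ joins $f$ exactly when their paths enter some node $v$ from different parents.

If they do, both paths end at $v$ or continue along directed paths from it. Hence $\det X\equiv0$, and the path $a$–$b$ is blocked.

Conversely, suppose that $h$ joins $f$. By Lemma 7(2), their paths share a node. By (∗), the path $a$–$b$ is blocked at some node $v$. Since $C_{ad}C_{bc}=C_{ac}C_{bd}\not\equiv0$, each of $c,d$ is dependent on both $a$ and $b$. Neither can lie in a parent branch of $v$, which proves the claim.

*Step 2: parent branches.* Fix $f=(b,d)$. Consider the nodes that its path enters from a parent, and let $\mathcal P(f)$ be the family of their other parent branches. These branches are disjoint and pairwise independent, and none contains $b$.

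Let $U$ be their union. By Step 1, the edges that join $f$ are exactly the edges of $M$ leaving $U$. Since $M$ is a spanning tree and $b\notin U$, they determine $U$.

We show that each $P\in\mathcal P(f)$ is connected by detected pairs. Let $u\to v$ be the link of $P$. There is an edge of $M$ whose path contains $u$ and which has an end $y\in P$ equal to $u$ or descended from it. If $u$ is observed, take $y=u$. Otherwise $u$ has a child other than $v$, and we take an edge leaving the branch of that child.

Every component of $M[P]$ contains an end $a$ of an edge leaving $P$. The path of that edge contains $u$. Thus $a$ is dependent on $u$, and hence on $y$. By (∗), either $a=y$ or the pair $(a,y)$ is detected. The edges of $M$ are also detected, so $P$ is connected.

The members of $\mathcal P(f)$ are therefore the components of $U$ under detected pairs. Every parent branch of a collider is found in this way, by taking for $f$ an edge that leaves another parent branch of the same collider.

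*Step 3: sum edges.* We claim that distinct branches $P,P'$ found in Step 2 belong to the same collider exactly when there are edges $f$ leaving $P$ and $f'$ leaving $P'$ with $P\in\mathcal P(f')$ and $P'\in\mathcal P(f)$.

Necessity is immediate. For sufficiency, let $v$ and $v'$ be the colliders of $P$ and $P'$. Both lie on the path of $f'$. If $v$ came strictly first, then $P\subseteq P'$. The edge $f$ would then start in a member of $\mathcal P(f)$, which is impossible. So $v$ equals $v'$ or descends from it. By symmetry, $v=v'$.

The union of the parent branches of a collider gives the split of its sum edge.

*Step 4: terminal nodes.* An observed node $z$ is a childless collider exactly when $\{z\}$ is the outgoing side of a sum edge. For any other observed $z$, test whether there are distinct $a,b\ne z$ and a frequency with
$$|\hat C_{ab}|\ge\mu/2,\qquad |\hat C_{ab}-\hat C_{az}\hat C_{zb}|\le4\xi.$$

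If $z$ is not terminal, it has two branches that are not both parent branches. Take an edge of $M$ leaving each, with ends $a$ and $b$ in these branches. The path $a$–$b$ is open and passes through $z$. By (∗) and Proposition 6, the test succeeds.

If $z$ is terminal, then $|C_{az}C_{zb}|\le(1-\eta)|C_{ab}|$ whenever $C_{ab}\ne0$. The first inequality of the test then gives
$$|C_{ab}-C_{az}C_{zb}|\ge\eta(\mu/2-\xi)>8\xi.$$
The estimation error in this difference is at most $4\xi$, so the test fails. ■
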